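# Probabilistic Total Store Ordering with Adversarial Schedulers: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Probabilistic Total Store Ordering (PTSO)*, both the scheduler and the memory of a finite-state concurrent program are random. We keep the memory random and replace the scheduler by a fair adversary, which sees the entire history and may pause the processes. We assume that the memory is *draining*: at every step, each outcome of emptying the store buffers has probability bounded away from zero.

We classify all patterns of write access to multi-writer variables. Checking that an ω-regular property holds almost surely against every such adversary is decidable *if and only if no process may issue buffered stores to two multi-writer variables*. On the decidable side, when the memory follows a geometric update policy, we also approximate the worst-case probability to any precision. On the other side, even almost-sure termination of one process is undecidable, for three processes and two multi-writer variables. The same criterion determines when ω-regular model checking is decidable for the original PTSO semantics. Finally, the decidability result fails if we replace draining by the uniform update policy of PTSO, or if we forbid pauses.

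## 1 Introduction

Under Sequential Consistency, the liveness of finite-state randomized programs is well understood. The scheduler is an adversary that is constrained only by fairness, and one can decide whether a temporal property holds almost surely against every such adversary [14, 21]. Under Total Store Ordering (TSO), each store waits in an unbounded FIFO buffer before it reaches the memory. Reachability remains decidable, but repeated reachability and the usual progress conditions do not [6, 22].

Abdulla, Atig, Agarwal, Godbole and Krishna [1] recovered decidability with Probabilistic TSO (PTSO), in which both buffer updates and scheduling are random. They showed how to analyze (repeated) reachability of an instruction label, qualitatively and quantitatively.

The two uses of randomness have different consequences. Random updates express that hardware empties its buffers regularly. Random scheduling removes many of the errors that liveness verification should find. For instance, a test-and-set lock is almost surely starvation-free under a random scheduler, although a fair adversary can starve a process forever.

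In this paper we determine when the classical guarantee, for all fair schedulers and all ω-regular properties, can be verified over a random TSO memory. Call a variable *contested* if several processes write to it. The answer depends on whether a process can buffer stores to two contested variables. Our schedulers may pause, i.e., let the memory take a step while no process moves. This is the asynchronous assumption that processes can be arbitrarily slow relative to the memory.

**Qualitative Analysis** (Sec. 6). Suppose that each process stores to at most one contested variable. Single-writer variables, reads and compare-and-swap operations are unrestricted, and the buffers are unbounded. This covers the mutual exclusion protocols of Dekker, Dijkstra, Burns and Szymanski, and Peterson's two-process protocol. For every draining memory, we decide whether the worst-case probability of an ω-regular property is 1, and whether it is 0. More generally, the algorithms work whenever the buffers alternate boundedly often between contested variables.

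**Quantitative Analysis** (Sec. 7). For the same programs and a geometric update policy, we approximate the worst-case probability to any precision.

**Undecidability** (Sec. 8). If some process may store to two contested variables, then these problems are unsolvable. The same holds for ω-regular model checking of the PTSO Markov chain of [1]. This gives our main result, the dichotomy of Theorem 5. We also show that neither draining nor pausing can simply be dropped from the positive results.

The algorithms rest on two ideas. First, store buffers with bounded alternation carry a well-quasi-ordering that preserves the exact interleaving of instructions. Second, a draining memory forces the long-run behavior of every scheduler into one of finitely many computable components. The appendices contain the proofs that are not given in the main text.

## 2 Preliminaries

*Orderings.* A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has indices $i<j$ with $a_i\le a_j$. Finite products and finite disjoint unions of wqos are wqos. By Higman's lemma, the finite words over a wqo form a wqo under subword embedding.

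*Probabilities.* We use two standard facts.

- **(P1)** Let $(A_n)$ be events adapted to a filtration $(\mathcal H_n)$. Almost surely, if $\sum_n \Pr(A_{n+1}\mid\mathcal H_n)=\infty$, then infinitely many $A_n$ occur. This is Lévy's Borel–Cantelli lemma.
- **(P2)** Suppose that a countable Markov chain almost surely visits a finite set infinitely often. Then almost surely it enters a bottom strongly connected component (SCC) meeting that set, and traverses every finite path of this SCC infinitely often.

## 3 Concurrent Programs

We use the language of [1]. A program has finitely many processes, registers and shared variables, and a finite data domain. Its labeled instructions are stores, reads, register assignments, compare-and-swap (CAS), conditional jumps and `term`. A fence is a CAS on an otherwise unused variable. We also allow an instruction that assigns a fair coin toss to a register.

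A process *writes* a variable if its code contains a store or a CAS on it. A variable is *contested* if at least two processes write it. It is *owned* by $p$ if only $p$ writes it.

*Sharing patterns.* A *pattern* $\Theta$ consists of a finite set of processes and a finite set of variables. For each variable it specifies which processes may store to it and which may apply CAS to it, with at least two writers in total. A program *conforms* to $\Theta$ if it has these processes, and each of its contested variables belongs to $\Theta$ and is written only as permitted. Reads, owned variables and the finite data domain are unrestricted.

A pattern is *simple* if no process may store to two of its variables.

## 4 Operational Semantics

### 4.1 Configurations

A configuration $\gamma$ consists of a *control state* (the labels and registers), a memory state, and a buffer $w_p$ for each process $p$. The buffer $w_p$ is a word of messages $(x,v)$ on variables to which $p$ stores. We write it **oldest first**. The size $|\gamma|$ is the total number of messages, and $\gamma$ is *plain* if $|\gamma|=0$. The initial configuration $\gamma_{\rm init}$ is plain.

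A store appends a message to the buffer of its process. A read returns the newest value for the variable in that buffer, or the memory value if there is none. A CAS acts directly on the memory. A process is *enabled* unless it has terminated or is at a CAS with a nonempty buffer.

To *propagate* from a buffer is to remove its oldest message and apply it to the memory. Let $\mathrm{Upd}(\gamma)$ be the set of configurations obtained from $\gamma$ by zero or more propagations. Let $\mathrm{Drain}(\gamma)$ be the set of its plain members.

### 4.2 Update Policies

An *action* is an enabled process or `pause`. In a *move* $(\gamma,\alpha)$, the process $\alpha$ executes one instruction (nothing is executed for `pause`), and then a random update takes place. An *update policy* assigns to each $\gamma$ a distribution whose support is exactly $\mathrm{Upd}(\gamma)$.

- The *uniform* policy is that of [1]. It chooses uniformly among all possible sequences of propagations.
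- A policy is *draining* if, for each program, there is a $\delta>0$ such that for all $\gamma$, every member of $\mathrm{Drain}(\gamma)$ has probability at least $2\delta$. This models events, such as interrupts, that empty the buffers whatever their length.
- A *geometric* policy has rational parameters $\theta,\rho\in(0,1)$. With probability $\theta$ it chooses a uniform member of $\mathrm{Drain}(\gamma)$. Otherwise it makes $\ell\ge0$ *attempts*, where $\ell$ has probability $(1-\rho)\rho^\ell$. Each attempt picks a uniform process and propagates from its buffer if that buffer is nonempty.

A geometric policy is draining, with $2\delta$ equal to $\theta$ divided by the number of memory states. The uniform policy is not draining.

### 4.3 Schedulers and Properties

A *scheduler* maps each finite history to a distribution over actions. It has *finite memory* if its choice depends only on the current configuration and on a finite state that it updates after each move. It is *pause-free* if it pauses only when no process is enabled.

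A run is *fair* if every process terminates or executes infinitely many instructions. A scheduler is fair if almost all its runs are fair.

The *random scheduler* $\sigma_{\rm rnd}$ is pause-free and selects enabled processes in proportion to fixed positive integer weights. With the uniform policy it yields the PTSO Markov chain of [1].

The *trace* of a run has one letter for each executed instruction. The letter records the label of the instruction, and the control state and memory immediately after it, before the update. Finite traces are padded with blanks. A *property* $\varphi$ is an ω-regular set of traces, given by a deterministic Muller automaton. Its *value* is

$$\mathrm{Val}(\varphi)=\inf_{\sigma\text{ fair}}\ \Pr\nolimits^\sigma(\varphi).$$

From now on, the control state also contains the state of the automaton, and one bit per process that flips whenever the process executes an instruction. These additions are finite-state functions of the history, so they do not change the classes of schedulers.

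Whether a run is *fair and violates* $\varphi$ now depends only on the set of control states that it visits infinitely often. Let $\mathcal F$ be the computable family of sets for which this is the case.

## 5 Concepts and Properties

### 5.1 Attractors

The attractor property of [1] does not depend on the scheduler.

**Lemma 1.** *Under the uniform policy or a draining policy, and under any scheduler, a run almost surely visits plain configurations infinitely often.*

Hence (P2) applies to every finite-memory scheduler. In a plain configuration all non-terminated processes are enabled, so $\sigma_{\rm rnd}$ is fair.

### 5.2 Constrained Reachability

Delete from a buffer all messages on owned variables. The *alternation* of the buffer is the number of maximal blocks of messages on a single variable in the remaining word. Let $\Gamma_k$ be the set of configurations whose buffers all have alternation at most $k$. A program has *bounded alternation* if all its reachable configurations lie in some $\Gamma_k$.

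A program that conforms to a simple pattern has bounded alternation, with $k=1$. More generally, it suffices that each SCC of each control-flow graph, after removing the CAS instructions, stores to at most one contested variable. This is because a buffer is filled along a CAS-free path.

A set of configurations is *regular* if it is a finite union of sets $\{\kappa\}\times\{M\}\times\prod_p L_p$, where $\kappa$ is a control state, $M$ is a memory state and the $L_p$ are regular languages. A set $S$ of moves is regular if $\{\gamma\mid(\gamma,\alpha)\in S\}$ is regular for each $\alpha$. An *$S$-path* is a possibly empty path that uses only moves in $S$.

We want to decide whether an $S$-path leads to a regular set $T$. This does not follow from the decidability of TSO reachability, since $S$ constrains the interleaving. Sec. 8 shows that the problem is undecidable for general programs.

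Let $\mathrm{last}(w)$ be the subword of $w$ that keeps only the last message on each variable. Equality of $\mathrm{last}$ is a congruence of finite index.

**Lemma 2.** *The enabled processes, the values returned by reads, and $\mathrm{Drain}(\gamma)$ depend only on the control state, the memory and the words $\mathrm{last}(w_p)$.*

Fix $S$, $T$ and $k$. Let $\equiv$ be a congruence of finite index that refines equality of $\mathrm{last}$ and saturates all the languages describing $S$, $T$ and $\Gamma_k$. *Annotate* each message in the buffer of $p$ with:

1. the memory values of the variables owned by $p$ just after this message is propagated;
2. the $\equiv$-class of the suffix that follows the message.

The first annotation is determined by the configuration, because no other process changes these variables. The annotated letters form a finite alphabet.

For annotated words, define

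$$a_1\cdots a_n\ \preceq\ u_1a_1\cdots u_na_n$$

whenever each letter of each $u_i$ is on an owned variable or on the variable of $a_i$. With one contested variable, this is a two-level priority embedding in the sense of Haase, Schmitz and Schnoebelen [12].

Write $\gamma\sqsubseteq\gamma'$ if the two configurations have the same control state and memory and, for every $p$, we have $w_p\equiv w'_p$ and the annotated buffers are related by $\preceq$. The purpose of this definition is that propagating $u_ia_i$ in one update has the same effect as propagating $a_i$.

**Lemma 3.** *If $\gamma\sqsubseteq\gamma'$ and $\eta$ is a successor of $(\gamma,\alpha)$, then $(\gamma',\alpha)$ has a successor $\eta'$ with $\eta\sqsubseteq\eta'$.*

**Lemma 4.** *Every infinite sequence in $\Gamma_k$ has indices $i<j$ with $\gamma_i\sqsubseteq\gamma_j$.*

Backward saturation, as for well-structured systems [5, 11], now gives the following.

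**Lemma 5.** *Given a program with bounded alternation, a reachable configuration $\gamma$, and regular $S$ and $T$, we can decide whether an $S$-path leads from $\gamma$ to $T$, and compute one if it exists. The bound on the alternation need not be given.*

### 5.3 Components

Let $\Pi$ be the finite set of reachable plain configurations. Let $\mathrm{Out}(\gamma,\alpha)$ be the set of plain successors of a move. We call its members *outcomes*. The definitions give two facts.

- **(F1)** Every successor $\eta$ of $(\gamma,\alpha)$ satisfies $\emptyset\ne\mathrm{Out}(\eta,\texttt{pause})=\mathrm{Drain}(\eta)\subseteq\mathrm{Out}(\gamma,\alpha)$. The members of $\mathrm{Drain}(\eta)$ have the control state of $\eta$.
- **(F2)** Under a draining policy, every outcome of a move has probability at least $\delta$. The lost factor 2 accounts for a coin toss.

For $E\subseteq\Pi$, a move is *$E$-safe* if all its outcomes lie in $E$. By Lemma 2, the $E$-safe moves form an effectively regular set.

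A nonempty set $E\subseteq\Pi$ is a *component* if an $E$-safe path leads from each of its members to every other. A component is *bad* if its set $\mathrm{ctl}(E)$ of control states belongs to $\mathcal F$. Let $W$ be the union of the bad components. For programs with bounded alternation, Lemma 5 computes $\Pi$, all components, and $W$.

Let $\sigma_E$ be the scheduler that chooses uniformly among the $E$-safe actions. By (F1), when started in $E$ it always has such an action, namely `pause`.

For a run, let $E_\infty$ be the set of plain configurations that it visits infinitely often. The run *settles in* $E$ if $E_\infty=E$ and the control states that it visits infinitely often are exactly those in $\mathrm{ctl}(E)$.

**Lemma 6.**

*(a) Let $E$ be a component. Under the uniform policy or a draining policy, almost every run of $\sigma_E$ from $E$ settles in $E$.*

*(b) Suppose that the policy is draining, or that it is uniform and the scheduler has finite memory. Then almost every run settles in some component.*

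Part (b) is where draining matters. An adversary with infinite memory could otherwise take infinitely many risks with summable probabilities. By (F2), each unsafe move carries a risk of at least $\delta$.

For $e\in\Pi$, let $V(e)$ be the supremum, over all schedulers, of the probability of reaching $W$ from $e$.

**Lemma 7.** *Under a draining policy, $\mathrm{Val}(\varphi)=1-V(\gamma_{\rm init})$.*

## 6 Qualitative Analysis

> **Given:** a program, an initial configuration and a property $\varphi$.
>
> VALUE_ONE: **Determine** whether $\mathrm{Val}(\varphi)=1$, i.e., whether $\varphi$ holds almost surely under every fair scheduler.
>
> VALUE_ZERO: **Determine** whether $\mathrm{Val}(\varphi)=0$.

### 6.1 Draining Policies

All members of $W$ are reachable. By Lemma 7, $\mathrm{Val}(\varphi)=1$ therefore holds exactly when $W=\emptyset$.

For the second problem, we claim that $V(\gamma_{\rm init})=1$ holds exactly when

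> $(*)$ there is a set $X$ with $\gamma_{\rm init}\in X\subseteq\Pi$ such that an $X$-safe path leads from every member of $X$ to $W$.

Given such an $X$, the scheduler $\sigma_X$ visits $X$ infinitely often by Lemma 1. By (P2), it reaches $W$ almost surely.

Conversely, let $X=\{e\in\Pi\mid V(e)=1\}$, and choose $\beta\in[0,1)$ with $V\le\beta$ on $\Pi\setminus X$. Suppose that some $e\in X$ has no $X$-safe path to $W$. Every run from $e$ that reaches $W$ must then first make a move that is not $X$-safe. By (F2), the first such move leads to $\Pi\setminus X$ with probability at least $\delta$. Hence $V(e)\le1-\delta(1-\beta)<1$, a contradiction.

Lemma 5 decides $(*)$ for each of the finitely many sets $X$. Neither $(*)$ nor $W$ refers to the actual probabilities.

**Theorem 1.** *For programs with bounded alternation and draining policies, VALUE_ONE and VALUE_ZERO are decidable. The answers are the same for all draining policies.*

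### 6.2 The Uniform Policy

First consider fair finite-memory schedulers. If $W=\emptyset$, then $\varphi$ holds almost surely under all of them, by Lemma 6(b).

If there is a bad component $E$, take the scheduler that chooses uniformly among all actions until it reaches $E$, and then follows $\sigma_E$. It has finite memory. It is fair, by Lemma 6(a) on runs that reach $E$ and by Lemma 1 on the others. It violates $\varphi$ with positive probability.

Next consider the PTSO Markov chain. The moves of $\sigma_{\rm rnd}$ form a regular set, so Lemma 5 computes the reachability relation of the chain on $\Pi$. By Lemma 1 and (P2), almost every run reaches a bottom SCC $B$ of this finite relation and has $E_\infty=B$. From then on all its moves are $B$-safe, so it settles in $B$ by (F1).

Thus $\Pr(\neg\varphi)$ is the probability of reaching a bottom SCC $B$ with $\mathrm{ctl}(B)\in\mathcal F$. The finite relation tells us whether this probability is 0 or 1. To approximate it, we unfold the chain until the paths that have not reached a bottom SCC have total probability below $\varepsilon$, as in [1, 4].

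**Theorem 2.** *Consider programs with bounded alternation under the uniform policy.*

1. *It is decidable whether $\varphi$ holds almost surely under every fair finite-memory scheduler.*
2. *In the PTSO Markov chain, it is decidable whether $\Pr(\varphi)=1$ and whether $\Pr(\varphi)=0$, and $\Pr(\varphi)$ can be approximated to any precision.*

## 7 Quantitative Analysis

> **Given:** a program, an initial configuration, a property $\varphi$ and a rational $\varepsilon>0$.
>
> APPROX_VALUE: **Determine** a rational $r$ such that $\mathrm{Val}(\varphi)\in[r,r+\varepsilon]$.

Fix a geometric policy and a program with bounded alternation. We cannot simply argue that large buffers are unlikely. Inside a component, the adversary can retry without risk until it obtains any safely reachable configuration. We show instead that it takes few risks, and that each risk can be taken almost equally well from one of finitely many computable configurations.

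### 7.1 Excursions

Every singleton is a component, and the union of two intersecting components is a component. Hence the maximal components partition $\Pi$. Let $m$ be their number.

An *exit* of a maximal component $C$ is a move $(\gamma,\alpha)$ that is not $C$-safe, where $\gamma$ is reachable from $C$ by a $C$-safe path.

The *current component* of a run is initially the maximal component of $\gamma_{\rm init}$. The first move that is unsafe for the current component is an exit, and starts an *excursion*. The excursion ends at the next plain configuration, whose maximal component becomes current. The rest of the run is divided in the same way. Excursions are almost surely finite.

**Lemma 8.** *Under every scheduler, the expected number of excursions is at most $K=m\delta^{-m}$.*

### 7.2 The Algorithm

Split each buffer as $w=uu'$ with $|u|=\min(N,|w|)$. Write $\gamma\sim_N\gamma'$ if the two configurations have the same control state and memory, and the same pair $(u,\mathrm{last}(u'))$ for every process. This equivalence has finitely many classes, all effectively regular.

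Put $\Lambda=1/(\theta(1-\rho))$. The algorithm has four steps.

1. Compute $W$ and the maximal components. Set $N=\lceil K\Lambda/\varepsilon\rceil$.
2. For each maximal component $C$, use Lemma 5 to compute a $C$-safe path between every ordered pair of its members. Also compute a $C$-safe path from $C$ to every $\sim_N$-class that has one. Let $b$ be the largest size of a configuration on all these paths.
3. Form the finite Markov decision process (MDP) on the configurations of size at most $b+N$, with all larger configurations replaced by a losing sink. By linear programming, compute the maximal probability $v(e)$ of reaching $W$ from each $e\in\Pi$.
4. Return $1-v(\gamma_{\rm init})-\varepsilon$.

**Lemma 9.** *The function $v$ has a constant value $v(C)$ on each maximal component $C$. Under any scheduler of the infinite system, conditioned on any history that ends with the choice of an exit of the current component $C$, the end $e$ of the excursion satisfies $\mathbb E[v(e)]\le v(C)+\Lambda/N$.*

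Clearly $v\le V$. For the other direction, fix a scheduler. Let $Y_n$ be the value of $v$ on the current component after $n$ excursions. We keep $Y_n$ constant once there are no more excursions, or once the current component meets $W$. Lemmas 8 and 9 give

$$\mathbb E[Y_n]\le v(\gamma_{\rm init})+K\Lambda/N\le v(\gamma_{\rm init})+\varepsilon .$$

On a run that reaches $W$, the sequence $Y_n$ is eventually 1. By Fatou's lemma, $V(\gamma_{\rm init})\le v(\gamma_{\rm init})+\varepsilon$. Lemma 7 now shows that the returned number is correct.

**Theorem 3.** *APPROX_VALUE is solvable for programs with bounded alternation and geometric policies.*

## 8 Undecidability

### 8.1 Two Contested Variables

A *queue machine* has a finite state set $D$, a finite alphabet $A$, and a total function $\Delta:D\times A\to D\times(A\cup A^2)$. It starts in state $s_0$ with the queue $a_0$. In state $s$ it removes the first letter $a$, and then enters $s'$ and appends $w$, where $\Delta(s,a)=(s',w)$. It *accepts* if it reaches the absorbing state $s_{\rm acc}$. Acceptance is undecidable, since the machine can rotate a Turing machine configuration through its queue, adding a blank in each rotation.

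Fix a pattern that is not simple. Some process $P$ may store to two contested variables $x$ and $y$. Some process $Q\ne P$ may write $x$, and some $Q'\ne P$ may write $y$, where possibly $Q'=Q$. All other processes of the pattern terminate at once.

We keep the queue in the buffer of $P$. The process $Q$ receives the letters and reports them back to $P$. We use the following conventions.

- $P$ owns two bits `t` and `h`. $Q$ owns `z = (i,a,f)`, which holds a counter modulo 5, a letter and a bit. The names `c`, `ok`, `s`, `w`, `i`, `a`, `f` in $P$ and `d` in $Q$ are registers.
- Initially $x=y=\bot$, all bits and counters are 0, and `ok` is true.
- `v ⇐ value` writes an owned variable by a CAS. It always succeeds, since the owner knows the old value.
- `send(w)` executes `x := a; y := 1` for each letter `a` of `w`.
- `reset(v)` is a store of $\bot$ followed by a fence. If the process may only use CAS on `v`, it is one CAS from the value just read to $\bot$. If $Q'\ne Q$, then $Q$ delegates `reset(y)` to $Q'$ and waits for it, using a request bit and an acknowledgment bit written with `⇐`.

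```
P:  start: s := s0; send(a0)
    poll:  (i,a,f) := z
           if i ∉ {c, c+1} then ok := false
           if i ≠ c then { c := i; (s,w) := Δ(s,a); send(w) }
           if f = t goto poll
           if s = s_acc then {
    acc:       skip; if ok then { h ⇐ 1; h ⇐ 0 } }
           x := ⊥; y := ⊥
    flip:  t ⇐ 1-t; goto start

Q:  wait:  if t ≠ z.f goto wait
    1:     d := x; if d = ⊥ goto stop
    2:     reset(x)
    3:     if y ≠ ⊥ goto stop
    4:     if y = ⊥ goto stop
    5:     reset(y)
    6:     if x ≠ ⊥ goto stop
    pub:   z ⇐ (z.i+1, d, z.f); goto 1
    stop:  z ⇐ (z.i, z.a, 1-z.f); goto wait
```

An *epoch* begins initially and after each `flip`. The process $P$ leaves its polling loop only after seeing that $Q$ has executed `stop`, and $Q$ then waits for `flip`. At the beginning of every epoch, therefore, all buffers are empty, $x=y=\bot$, `c = z.i` and `t = z.f`.

Lines 1–6 form a *round*. A round detects any loss on the way from $P$ to $Q$. Protocols of this kind are used in [3, 19, 20].

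**Lemma 10.** *In each epoch, the letters published at `pub` form a prefix of the letters sent by $P$. At line 6 of the $j$-th successful round, exactly $2j$ messages of $P$ have been propagated in the epoch. The last of them was propagated between lines 3 and 4.*

Letters can still be lost on the way back, if $Q$ overwrites `z` before $P$ reads it. Call an epoch *clean* if `poll` is executed between every two executions of `pub` in it.

**Lemma 11.** *If the machine does not accept, then `acc` is never executed in a clean epoch. If it accepts, then under $\sigma_{\rm rnd}$, with the uniform policy or a draining policy, `acc` is almost surely executed in some clean epoch.*

Let $\varphi_0$ be the safety property "`acc` is never executed in a clean epoch". If the machine does not accept, every run satisfies $\varphi_0$. If it accepts, then $\varphi_0$ has probability 0 under the fair scheduler $\sigma_{\rm rnd}$.

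Against an adversary, the property need not mention cleanliness, because the adversary can be forced to maintain it. Take $Q'=Q$ and add a third process:

```
R:  loop: if h = 1 goto loop;  term
```

**Lemma 12.** *Let the policy be uniform or draining. If the machine accepts, there is a fair, pause-free, finite-memory scheduler under which $R$ never terminates. Otherwise $R$ terminates almost surely under every fair scheduler.*

**Theorem 4.** *Fix the uniform policy or any draining policy. The following hold for programs without coin tosses.*

1. *For every pattern that is not simple, it is undecidable whether a conforming program has $\mathrm{Val}(\varphi_0)=1$ or $\mathrm{Val}(\varphi_0)=0$, given that one of the two holds. The same is true for the probability of $\varphi_0$ under $\sigma_{\rm rnd}$.*
2. *For three processes and two contested variables, it is undecidable whether a given process terminates almost surely under every fair scheduler. This remains true if the schedulers are required to be pause-free, to have finite memory, or both.*

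Programs that conform to a simple pattern have bounded alternation. Theorems 1–4 therefore give the main result.

**Theorem 5 (Dichotomy).** *For every pattern $\Theta$, the following are equivalent, where all problems are restricted to programs that conform to $\Theta$.*

1. *No process may store to two variables of $\Theta$.*
2. *VALUE_ONE is decidable, for any fixed draining policy.*
3. *VALUE_ZERO is decidable, for any fixed draining policy.*
4. *APPROX_VALUE is solvable, for any fixed geometric policy.*
5. *Almost-sure satisfaction of ω-regular properties in the PTSO Markov chain is decidable.*

### 8.2 Draining and Pausing Are Needed

If we drop either assumption, an adversary with infinite memory can use ever longer buffers to take ever smaller risks. The proof of the next theorem adapts an argument of Baier, Bertrand and Schnoebelen [7] and is given in Appendix D.

**Theorem 6.** *Consider three-process programs with coin tosses and without contested variables. It is undecidable whether an ω-regular property holds almost surely*

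1. *under every fair scheduler, when the policy is uniform;*
2. *under every fair pause-free scheduler, when the policy is a fixed geometric one.*

**Related Work.** PTSO and its attractor of plain configurations are due to [1], whose schedulers give positive probability to every enabled process. The follow-up [2] reduces ω-regular verification, under fairness notions equivalent to probabilistic fairness, to variants of control state reachability. For the store-buffer semantics of TSO, Theorem 5 identifies the patterns on which such a reduction can yield an algorithm. Non-probabilistic fairness and liveness are studied in [15, 22].

Spengler and Sil [20] and Spengler [19] study non-stochastic games on TSO. Their decidable cases reduce to finite games, and their undecidable cases, which include the fair games of [19], simulate perfect channels by detecting losses. Our rounds follow that idea. Stochastic games extending PTSO are proposed as future work in [20]; we treat the case of a single adversary. Loss detection and a different alternation bound appear in the study of extended x86 in [3].

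For lossy channel systems with probabilistic losses, ω-regular properties of the Markov chain can be analyzed through a finite attractor [4]. With an adversary, qualitative verification is decidable for finite-memory schedulers and undecidable in general [7]. It is also undecidable whether the maximal reachability probability is 1 [8]. Theorems 2 and 6 parallel the first two of these results, whereas Theorems 1 and 3 cover schedulers with unrestricted memory. Our components adapt the end components of finite MDPs [9, 10]. Collapsing them to obtain upper bounds is standard in the finite case [13].

## 9 Conclusions, Discussions, and Perspectives

Over a draining TSO memory, we have determined exactly which sharing patterns allow ω-regular verification against all fair schedulers that may pause. The same patterns allow ω-regular verification of PTSO.

*Complexity.* The program in Appendix D simulates a lossy channel system without contested variables. Hence VALUE_ONE is not primitive recursive even for such programs [17]. We have not determined its exact complexity.

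*Update Policies and Costs.* Theorem 3 uses the fact that partial updates under a geometric policy are short. We make no claim about approximation for arbitrary draining policies, or about worst-case expected costs.

*Other Memory Models.* Lemmas 6 and 7 use little beyond (F1) and (F2). For another buffered model, the main task would be to find the counterpart of Lemma 5.

## A Proofs for Sec. 5

**Proof of Lemma 1.** For a draining policy, the lemma follows from (P1).

For the uniform policy, consider a configuration of size $n$. Every propagation sequence of length $j<n$ can be extended, so the number of sequences of length $j$ is nondecreasing for $0\le j\le n$. An update therefore removes at least $n/2$ messages in expectation.

An instruction adds at most one message. The configurations $\gamma_0,\gamma_1,\dots$ of the run thus satisfy
$$\mathbb E|\gamma_{j+1}|\le(\mathbb E|\gamma_j|+1)/2 .$$
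These expectations are bounded, so Fatou's lemma gives $\liminf_j|\gamma_j|<\infty$ almost surely. Hence some move is made infinitely often. Each of the countably many moves has a plain successor, and (P1) completes the proof. ∎

**Proof of Lemma 2.** Only the claim about $\mathrm{Drain}$ needs an argument. A complete update is a shuffle of the buffers. Its last message on any variable belongs to some $\mathrm{last}(w_p)$. Deleting the messages outside the words $\mathrm{last}(w_p)$ therefore preserves its effect. Conversely, every shuffle of the words $\mathrm{last}(w_p)$ arises in this way: reinsert each deleted message before the next retained message of its buffer. ∎

**Proof of Lemma 3.** It suffices to match one instruction and one propagation.

*Instructions.* By Lemma 2, the same instruction is enabled in both configurations and reads the same value. We use the same coin outcome.

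A store appends the same message to both buffers. Its first annotation is determined by the memory, $\mathrm{last}(w_p)$ and the message, so it is the same in both. The old suffix annotations are all multiplied on the right by this message, so matched letters remain equal. The two buffers remain $\equiv$-equivalent.

A CAS by $p$ occurs when both buffers of $p$ are empty, and it changes no variable owned by another process. It therefore changes no annotation. The remaining instructions affect only the control state.

*Propagations.* Let the annotated buffers of $p$ be $a_1\cdots a_n$ and $u_1a_1\cdots u_na_n$. We match the propagation of $a_1$ by that of $u_1a_1$.

Afterwards, the variables owned by $p$ have the values recorded in $a_1$ in both memories. The only other variable that either side can change is that of $a_1$, and on both sides it ends with the value of $a_1$. So the memories agree. The remaining buffers of $p$ both lie in the class recorded in $a_1$. No remaining letter of any buffer changes its annotation. Hence $\sqsubseteq$ is preserved. ∎

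**Proof of Lemma 4.** For a wqo $Z$, define the *anchored order* on $Z^*$ by
$$a_1\cdots a_n\le z_1a'_1\cdots z_na'_n\quad\text{whenever } a_i\le a'_i\text{ and } z_i\in Z^*\text{ for all } i.$$
The empty word is related only to itself. On nonempty words, this order is the product of the order on last letters and subword embedding on the rest. It is therefore a wqo.

Order the words of owned letters by the anchored order over equality. An *$x$-cell* is a letter on the contested variable $x$, followed by a word of owned letters. Order the $x$-cells by equality on the first letter and the order just defined on the rest. An *$x$-block* is a nonempty sequence of $x$-cells. Order the $x$-blocks by the anchored order over cells. All three orders are wqos.

Each of them is contained in $\preceq$. Skipped owned letters are allowed before any matched letter, and skipped $x$-cells stand directly before a matched letter on $x$.

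An annotated buffer of alternation $j\le k$ factors uniquely into a word of owned letters followed by $j$ maximal blocks. Compare buffers factor by factor when they have the same sequence of block variables. There are finitely many such sequences, so this is a wqo. It is contained in $\preceq$, because $\preceq$ is preserved by concatenation.

Finally, take the product over all processes, together with equality on control states, memories and $\equiv$-classes. The result is a wqo on $\Gamma_k$ that is contained in $\sqsubseteq$. ∎

**Proof of Lemma 5.** The predecessors of a regular set under a given action form an effectively regular set. For an instruction, this requires only right quotients by a letter and tests on $\mathrm{last}(w_p)$. For an update, the predecessors of $\{\kappa\}\times\{M'\}\times\prod_pL_p$ are, by Lemma 2, the union of the sets
$$\{\kappa\}\times\{M\}\times\prod_p\big(\mathrm{last}^{-1}(s_p)\cdot L_p\big).$$
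The union ranges over the finitely many $M$ and $(s_p)_p$ such that some shuffle of the $s_p$ turns $M$ into $M'$.

Given $k$, let $U_0=T\cap\Gamma_k$. Obtain $U_{n+1}$ by adding to $U_n$ every $\gamma\in\Gamma_k$ that has a move in $S$ with a successor in $U_n$. These sets are effectively regular. By the choice of $\equiv$ and Lemma 3, they are upward closed under $\sqsubseteq$.

If they all differed, we could choose $\gamma_n\in U_{n+1}\setminus U_n$ for every $n$. Lemma 4 would give $i<j$ with $\gamma_i\sqsubseteq\gamma_j$, and hence $\gamma_j\in U_{i+1}\subseteq U_j$, a contradiction. So $U_{n+1}=U_n$ for some $n$, which we detect by comparing automata. This decides reachability by $S$-paths inside $\Gamma_k$, for any program.

To find a suitable $k$, test for $k=1,2,\dots$ whether $\Gamma_{k+1}\setminus\Gamma_k$ is reachable from $\gamma_{\rm init}$ inside $\Gamma_{k+1}$. A move increases the alternation by at most one, so a negative answer shows that $\Gamma_k$ contains all reachable configurations. For a program with bounded alternation, a negative answer eventually occurs.

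Once a path is known to exist, we find it by enumeration. ∎

**Proof of Lemma 6.** Consider a run with $E_\infty\neq\emptyset$ in which all but finitely many moves are $E_\infty$-safe. Its tail connects all members of $E_\infty$ by safe paths, so $E_\infty$ is a component. By (F1), every control state in the tail belongs to $\mathrm{ctl}(E_\infty)$. The run therefore settles in $E_\infty$. By Lemma 1, $E_\infty\ne\emptyset$ almost surely.

(a) Under $\sigma_E$, all moves are $E$-safe, so all visited plain configurations lie in $E$. Every $E$-safe path has positive probability. Hence (P2) gives $E_\infty=E$ almost surely.

(b) Let the policy be draining. By (F2) and (P1), almost surely every $e\in\Pi$ that is an outcome of the move made at infinitely many steps belongs to $E_\infty$. Since $\Pi$ is finite, all but finitely many moves are $E_\infty$-safe.

Now let the policy be uniform and the scheduler have finite memory. By (P2), almost surely the run enters a bottom SCC of the chain on pairs of a configuration and a scheduler state, and visits all of it infinitely often. Every outcome of a move made there occurs in this SCC, and so belongs to $E_\infty$. ∎

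**Proof of Lemma 7.** By Lemma 6(b), almost every fair run that violates $\varphi$ settles in a bad component, and hence visits $W$. Thus $1-\mathrm{Val}(\varphi)\le V(\gamma_{\rm init})$.

Conversely, follow any scheduler for at most $n$ steps. On reaching a bad component $E$, switch to $\sigma_E$. If this has not happened after $n$ steps, switch to $\sigma_{\rm rnd}$. By Lemma 6(a), the resulting scheduler is fair, and it violates $\varphi$ on almost every run that reaches $W$ within $n$ steps. Now let $n\to\infty$. ∎

## B Proofs for Sec. 7

**Proof of Lemma 8.** We first show that every nonempty family $\mathcal C$ of maximal components has a member all of whose exits have an outcome outside $\bigcup\mathcal C$.

Suppose not. For each $C\in\mathcal C$, choose an exit whose outcomes all lie in $\bigcup\mathcal C$, and draw an edge from $C$ to every maximal component that contains one of them. An exit of $C$ is not $C$-safe, so every vertex has an edge to another vertex. A bottom SCC of this graph therefore has at least two members. Let $U$ be their union. Their chosen exits are $U$-safe, and so are their safe moves. Hence $U$ is a component, which contradicts maximality.

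By repeatedly removing such a member, we can number the maximal components $C_1,\dots,C_m$ so that every exit of $C_j$ has an outcome in some $C_i$ with $i<j$. In particular, $C_1$ has no exit.

By (F2), an excursion from $C_j$ ends after its first move in a component of smaller index with probability at least $\delta$. By induction on $j$, whenever $C_j$ becomes current, the conditional probability that fewer than $j$ further excursions start is at least $\delta^{j-1}$.

The probability of at least $nm$ excursions is thus at most $(1-\delta^m)^n$. The expected number of excursions is at most $m\sum_{n\ge0}(1-\delta^m)^n=K$. ∎

**Proof of Lemma 9.** *Retrying.* From any member of $C$, a scheduler can try to follow the paths computed in step 2 to any one of their endpoints. If a random outcome leaves the intended path, it pauses until the configuration is plain. By (F1), it is then in $C$ and can try again. Each trial succeeds with probability bounded away from zero.

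The endpoint is therefore reached almost surely, without exceeding size $b+1\le b+N$. In particular, $v$ is constant on $C$.

*Imitating.* Let $(\gamma,\alpha)$ be the exit. Step 2 has produced a path from $C$ to some $\gamma'\sim_N\gamma$. We use three properties of these equivalences:

- Executing the same instruction, with the same coin outcome, preserves $\sim_j$.
- For $j\ge1$, making the same attempt takes $\sim_j$-equivalent configurations to $\sim_{j-1}$-equivalent ones.
- $\sim_j$ implies $\sim_0$. By Lemma 2, $\sim_0$-equivalent configurations have the same actions and the same set $\mathrm{Drain}$. If one of them is plain, they are equal.

Couple the excursion from $\gamma$ with a path from $\gamma'$ that uses the same actions and the same random choices. A scheduler can realize the second path. It sees the coin outcomes and the number of messages that leave each buffer, so it can reconstruct the first path as long as at most $N$ messages have been propagated.

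Count one *tick* for each move and one for each attempt, up to the first update in which the policy chooses from $\mathrm{Drain}$. The expected number of ticks is at most
$$\frac1\theta\Big(1+\frac{\rho}{1-\rho}\Big)=\Lambda .$$
By Markov's inequality, there are at most $N$ ticks with probability at least $1-\Lambda/N$. In that event both paths end in the same plain configuration $e$, and the second path never exceeds size $b+N$.

In the finite MDP, a scheduler can thus move from $C$ to $\gamma'$, imitate the excursion, and then play optimally (optimal schedulers exist, see [18, Ch. 10]). This gives $v(C)\ge\mathbb E[v(e)]-\Lambda/N$. ∎

## C Proofs for Sec. 8.1

**Proof of Lemma 10.** Until $Q$ executes `stop`, the messages of $P$ in the epoch have the form $(x,a_1)(y,1)(x,a_2)(y,1)\cdots$. The only other writes to $x$ and $y$ are the resets, which finish before $Q$ continues.

We show by induction that, at line 6 of the $j$-th successful round, exactly $2j$ messages have been propagated and $x=y=\bot$. For $j=0$ we use the beginning of the epoch. Consider the $j$-th successful round.

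Line 1 reads $x\ne\bot$, so message $2j-1$ has been propagated. Line 3 reads $y=\bot$, and $y$ has not been reset in this round, so message $2j$ has not been propagated. Hence `d` equals $a_j$, the reset of $x$ was undisturbed, and $x=\bot$ at line 3.

Line 4 reads $y\ne\bot$, so message $2j$ was propagated between lines 3 and 4. Line 6 reads $x=\bot$, and $x$ has not been reset since line 3, so message $2j+1$ has not been propagated. Hence the reset of $y$ was undisturbed, and $y=\bot$. ∎

**Proof of Lemma 11.** In a clean epoch, $P$ processes the published letters in order, without omission or repetition. By Lemma 10, its register `s` then follows the computation of the queue machine. This proves the first statement.

Suppose that the machine accepts. We describe two pause-free paths.

*(i) From any reachable configuration to the beginning of an epoch.* Let every update empty the buffers. If $P$ is blocked at a CAS, then $Q$ has stopped, and we first let $Q$ take one step.

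Run $P$ until it executes `poll` or `flip`. In the second case we are done. In the first case, run $Q$ and $Q'$ until $Q$ has executed `stop` in this epoch. The buffer of $P$ stays empty, so by Lemma 10 no newly started round succeeds. Hence $Q$ stops after at most one `pub`. Finally, run $P$ until it executes `flip`.

*(ii) From the beginning of an epoch to `acc`, keeping the epoch clean.* Let $P$ send $a_0$, and then repeat the following. Let $Q$ complete a round and publish, with one message of $P$ propagated before line 1 and one between lines 3 and 4. Then let $P$ poll and send. No other message of $P$ is propagated.

The queue never becomes empty, so this reproduces the computation of the machine. Once `s` equals $s_{\rm acc}$, let the next round fail at line 1. Then $Q$ stops, and $P$ polls and executes `acc`.

By (i) and (ii), every reachable bottom SCC contains a path through a clean epoch to `acc`. Lemma 1 and (P2) give the second statement. ∎

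**Proof of Lemma 12.** *The machine accepts.* Choose uniformly among the enabled processes, with two exceptions. Select $R$ only when `h = 1`. Do not select $Q$ at `pub` if there has been a `pub` since the latest `poll` (or since the start, if there has been no `poll`).

A candidate always exists, because $P$ is blocked only while $Q$ is in its waiting loop. The scheduler is thus pause-free, and it has finite memory. All epochs are clean, so `ok` remains true. The process $R$ never terminates.

This scheduler allows the paths (i) and (ii). We can extend (ii) by `h ⇐ 1` and a step of $R$. By (P2), every process almost surely moves infinitely often, so the scheduler is fair.

*The machine does not accept.* In a fair run where $R$ does not terminate, `h ⇐ 1` is executed infinitely often. By Lemma 11, the run has infinitely many unclean epochs, while `ok` remains true. We show that such runs have probability 0.

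In an unclean epoch, consider the first `pub` that follows another `pub` with no `poll` in between. It sets the counter to $c+2$, where $c$ is the value of the register `c` at the next `poll`. At this moment only the buffer of $P$ can be nonempty.

Call the update of this move *fatal* if it leaves the buffer empty or propagates at least two messages. Under a draining policy, it is fatal with probability at least $\delta$. Under the uniform policy, the number of propagated messages is uniform on $\{0,\dots,n\}$, where $n$ is the buffer length. The update is then fatal with probability at least $1/3$.

After a fatal update, $Q$ publishes at most twice more before the next `poll`:

- If two messages were propagated, then $y=1$. The next round fails, and $Q$ waits for $P$.
- If the buffer is empty, then $P$ issues at most two stores to $y$ before it polls. By Lemma 10, each further successful round needs one of them.

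The next `poll` therefore reads $c+2$, $c+3$ or $c+4$ modulo 5, and sets `ok` to false permanently.

Hence, whatever the scheduler does, the probability that `ok` survives $n$ unclean epochs decreases geometrically in $n$. ∎

## D Proof of Theorem 6

A lossy channel system is a finite automaton whose transitions send ($!a$) and receive ($?a$) letters on a FIFO channel that may lose letters at any time. It is undecidable whether such a system, with one initially empty channel, is *bounded*, i.e., has finitely many reachable configurations [16] (see also [8, Sec. 6]).

*The program.* The process $P$ owns $x$, and $Q$ owns $z$. Initially $x=z=\mathsf{end}_0$. The process $Q$ forever reads $x$ and copies the value to $z$ with `⇐`. The process $R$ runs an empty loop.

The process $P$ works in epochs $j=1,2,\dots$, each of which simulates the system from its initial state. Using coins, it repeatedly chooses either an outgoing transition or the end of the epoch, each with positive probability.

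- For $!a$, it stores $a$ and then $\#$ to $x$.
- For $?a$, it reads $z$ twice. It ends the epoch unless it sees $a$ and then $\#$.
- To end epoch $j$, it stores $\star$ and then $\mathsf{end}_{j\bmod 2}$ to $x$. It then *waits* until it reads the latter value in $z$.

From every reachable configuration, $P$ and $Q$ can reach the beginning of an epoch.

*Buffer lengths.* The values that $P$ reads from $z$ come from nondecreasing positions in its own sequence of stores. By induction, an epoch ends only after its own end marker has been propagated. Every epoch therefore starts with an empty buffer.

The letters received in an epoch come from strictly increasing positions among those sent in it. So the simulated transitions form a run of the lossy system, whose channel can be taken to contain all letters that are still buffered. If the system is bounded, the program thus has finitely many reachable configurations.

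Conversely, $P$ and $Q$ can follow any run of the system. A letter is propagated, together with everything before it, only when it is to be received. All letters of the final channel are then still in the buffer. If the system is unbounded, then from the beginning of any epoch $P$ can reach its waiting loop with an arbitrarily long buffer.

*The property.* Let $\psi$ state the following for every instruction executed by $R$, where $\mathsf{end}$ is the marker of the current epoch:

- at this instruction, $P$ is waiting and the memory value of $x$ is neither $\star$ nor $\mathsf{end}$;
- at the next instruction of the trace, the memory value of $x$ is not the *forbidden value*.

The forbidden value is $\mathsf{end}$ in case 1 of the theorem and $\star$ in case 2. The property $\psi$ is ω-regular.

*The system is bounded.* Whenever $R$ moves and the first condition holds, both $\star$ and $\mathsf{end}$ are buffered. There are finitely many reachable configurations, so the update of this move leaves the forbidden value in $x$ with probability bounded away from zero.

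That value is still there at the next instruction. In case 1 the buffer is empty, and in case 2 there is no pause. Since $R$ moves infinitely often, $\psi$ has probability 0 under every fair scheduler of the relevant class.

*The system is unbounded.* Choose an increasing sequence of integers $n_i\ge2$. In stage $i$, schedule $P$ and $Q$ at random until $P$ is waiting with at least $n_i$ buffered messages. This happens almost surely, by Lemma 1 and (P2). Then schedule $R$, followed by $Q$.

This scheduler is fair and pause-free. Stage $i$ violates $\psi$ with probability at most $1/(n_i+1)$ in case 1, and at most $\rho^{\,n_i-1}$ in case 2. If the $n_i$ grow fast enough, these bounds sum to less than 1, and $\psi$ has positive probability.

In both cases, $\neg\psi$ holds almost surely under all schedulers of the relevant class exactly when the system is bounded. ∎
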